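\documentclass[11pt]{article}
\title{A Short Proof of the Quenched Central Limit Theorem\\ in the Corner Growth Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.3in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the quenched central limit theorem of Gromoll, Meckes, and Petrov and of Grzybowski for sums of independent weights along a random up-right path, in all three of their path ensembles. Talagrand's inequality and the truncation of the weights are replaced by the expansion of a sixth power. For weights of mean $0$ and variance $1$, we obtain almost sure convergence from uniformly bounded $p$th moments for any $p>2$, in place of $p>12$. The argument also covers weights uniform on a sphere or simplex, sums along a random permutation, and random subsamples of fixed size.
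\end{abstract}

\section{Introduction and Statement of Results}

\quad This paper concerns sums $\sum_{a\in\sigma}X_a$ in which both the weights $X_a$ and the index set $\sigma$ are random. The weights are sampled first and then frozen, and we ask for the distribution that the sum inherits from $\sigma$ alone. Formally, for each $N$ there is a finite set $\Sigma$, a random vector $X=(X_a)_{a\in\Sigma}$, and an independent random subset $\sigma\subset\Sigma$ of size $m$. We write $\Prob_X$ and $\Prob_\sigma$ for the two sources of randomness. The weights for different $N$ live on one probability space, with any joint law. For instance, they may be parts of a single infinite array.

The main example is the corner growth setting of Gromoll, Meckes, and Petrov \textbf{[7]}. Fix $\xi>0$, and let $M=\lfloor\xi N\rfloor$ and $\Sigma=\{1,\dots,N\}\times\{1,\dots,M\}$. An up-right path goes from $(1,1)$ to $(N,M)$ by steps $(1,0)$ and $(0,1)$, and so visits $m=M+N-1$ sites. For large $N$, the path $\sigma$ is drawn uniformly from one of three families:

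\begin{enumerate}
\item All up-right paths.

\item The paths through a fixed number of prescribed sites $z_1,\dots,z_d$, where $z_i/N\to(\zeta_i,\xi_i)$ with $0<\zeta_1<\dots<\zeta_d<1$ and $0<\xi_1<\dots<\xi_d<\xi$.\footnote{This includes the sites of \textbf{[7]}, and also the sites $(\lfloor\zeta_iN\rfloor,\lfloor\xi_iM\rfloor)$ of \textbf{[8]}, where one must read $\xi_i<1$ for them to be interior to the rectangle.}

\item With $M=N$ and $\beta\in(0,1)$ fixed, the paths that miss a central square $Q=\{A,\dots,B\}^2$, where $A=\frac{1-\beta}{2}N+O(1)$ and $B=\frac{1+\beta}{2}N+O(1)$.
\end{enumerate}

For independent standardized weights with bounded $p$th moments, an almost sure central limit theorem is proved in \textbf{[7]} when $p>12$. Grzybowski \textbf{[8}, Theorem 1.2\textbf{]} adds convergence in probability when $p>8$. Both proofs truncate the weights, apply Talagrand's inequality with convex test functions, invoke a quantitative central limit theorem, and tune the truncation level against the resulting errors.

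None of these steps is needed here. We bound the sixth central moment of a quenched average directly, by Taylor's formula, and the bound is summable in $N$. We also prove the required path estimate in full. The only limit theorems that enter are Stirling's formula and the classical central limit theorem.

Several ideas are borrowed. The quantity $\sum_a\Prob_\sigma(a\in\sigma)^2$, its estimation along antidiagonals, and the decomposition of the third family at the middle antidiagonal come from \textbf{[7]}. Passing from an averaged to a quenched limit theorem by revealing the environment one site at a time is a method from random walks in random environments, due to Bolthausen and Sznitman \textbf{[2]}; see also \textbf{[1]} and \textbf{[11]}. The martingale estimate in Lemma 2.1 is an easy case of the Rosenthal--Burkholder inequality \textbf{[3]}, and the use of Taylor's formula for such estimates is classical; compare \textbf{[5]}.

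\begin{definition}
Let $S_N$ be a real function of $X$ and $\sigma$. Its \textbf{quenched law} $\mu_N$ is its distribution under $\Prob_\sigma$ with $X$ held fixed. We write $S_N\xrightarrow{D}\nu$ \textbf{$\Prob_X$-almost surely} if $\mu_N\to\nu$ weakly with probability one. We write $S_N\xrightarrow{WIP}\nu$ (\textbf{weakly in probability}) if $\int f\,d\mu_N\to\int f\,d\nu$ in probability for every $1$-Lipschitz function $f$.
\end{definition}

The test functions here may be unbounded, so they include the convex $1$-Lipschitz functions used in \textbf{[8]}. Our main result contains both assertions of \textbf{[8}, Theorem 1.2\textbf{]}.

\begin{theorem}
Let $\sigma$ be uniform on any of the three families. Suppose that for each $N$ the weights are independent with mean $0$ and variance $1$, and that either
\begin{enumerate}
\item[(a)] $\E|X_a|^p\le K$ for all $a$ and $N$, with constants $p>2$ and $K<\infty$, or
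\item[(b)] the weights have a common distribution that does not depend on $N$.
\end{enumerate}
Then
\[
\frac{1}{\sqrt{M+N-1}}\sum_{a\in\sigma}X_a\xrightarrow{D}\mathcal{N}(0,1),\text{ as }N\to\infty,
\]
$\Prob_X$-almost surely, and the convergence also holds WIP.
\end{theorem}

One cannot take $p=2$ in (a). Indeed, consider a single independent array in which $X_{i,j}=\pm(i+j)^2$ with probability $\frac12(i+j)^{-4}$ each, and $X_{i,j}=0$ otherwise. Almost surely only finitely many weights are nonzero, so the quenched laws tend to $\delta_0$.

The remaining results are by-products. The first recovers \textbf{[8}, Theorem 1.3\textbf{]} on dependent weights. Put
\[
\Delta_{n,=}=\Big\{x\in\mathbb{R}_+^n:\sum_i x_i=n\Big\},\qquad
\Delta_{n,\le}=\Big\{x\in\mathbb{R}_+^n:\sum_i x_i\le n\Big\}.
\]

\begin{theorem}
Let $\sigma$ be uniform on any of the three families, let $n=NM$, and let $X$ be uniform on $\sqrt nS^{n-1}$, on $\Delta_{n,=}$, or on $\Delta_{n,\le}$. Then
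\[
\frac{1}{\sqrt{M+N-1}}\sum_{a\in\sigma}(X_a-\E X_a)\xrightarrow{D}\mathcal{N}(0,1),\text{ as }N\to\infty,
\]
$\Prob_X$-almost surely.
\end{theorem}

Next comes a quenched form of Hoeffding's combinatorial central limit theorem.

\begin{theorem}
For each $N$, let $(X_{i,j})_{1\le i,j\le N}$ be independent with mean $0$, variance $1$, and $\E|X_{i,j}|^p\le K$, with constants $p>2$ and $K<\infty$. If $\pi$ is a uniform permutation of $\{1,\dots,N\}$, then
\[
\frac1{\sqrt N}\sum_{i=1}^NX_{i,\pi(i)}\xrightarrow{D}\mathcal{N}(0,1),\text{ as }N\to\infty,
\]
$\Prob_X$-almost surely, and the convergence also holds WIP.
\end{theorem}

The theorem for deterministic arrays is in \textbf{[10]}, and error bounds for random arrays are in \textbf{[4]} and \textbf{[9]}. The quenched statement is \textbf{[8}, Theorem 1.5\textbf{]}, which asks for $p>6$ (almost surely) or $p>4$ (WIP).

Our last result contains \textbf{[8}, Theorems 1.6 and 1.7\textbf{]}.

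\begin{theorem}
Fix $m$, let $\sigma$ be a uniform $m$-element subset of $\{1,\dots,N\}$, and let $S_N=\sum_{a\in\sigma}X_a$. Then $S_N\xrightarrow{D}\nu$ $\Prob_X$-almost surely in each of the following cases.
\begin{enumerate}
\item The weights are i.i.d.\ with any fixed law $\mu$, and $\nu=\mu^{*m}$. If $\mu$ has finite variance, the convergence also holds WIP.
\item $X$ is uniform on $\sqrt NS^{N-1}$, and $\nu=\mathcal N(0,m)$.
\item $X$ is uniform on $\Delta_{N,=}$ or $\Delta_{N,\le}$, and $\nu=\Gamma_{m,1}$, the Gamma law with shape $m$ and scale $1$.
\end{enumerate}
\end{theorem}

We do not treat \textbf{[8}, Theorem 1.4\textbf{]} on stable weights. Its limit law is defined through $\lim_n n^{\alpha\tau-1}\sum_{k\le n}k^{-\alpha\tau}$, which is infinite in the stated range $\alpha>\frac32$, $\tau>2$, so that statement would first have to be amended.

\section{Concentration and Convergence}

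\subsection{A General Moment Bound}

\quad Let $(Y_a)_{a\in\Sigma}$ be independent real random variables, which will be the rescaled weights, and let $\sigma\subset\Sigma$ be independent of them. Set
\[
q_a=\Prob_\sigma(a\in\sigma),\qquad \bar Y_a=\min(1,|Y_a|),\qquad
V=\sum_{a\in\Sigma}q_a^2\,\E\bar Y_a^2,\qquad W=\sum_{a\in\Sigma}q_a^6\,\E\bar Y_a^6.
\]

\begin{lemma}
Suppose $|f(x)-f(y)|\le\min(1,|x-y|)$ for all $x,y\in\mathbb R$, and let $F=\E_\sigma f\big(\sum_{a\in\sigma}Y_a\big)$. Then, with an absolute constant $C$,
\[
\E(F-\E F)^6\le C\,(V^3+W).
\]
\end{lemma}

\begin{proof}
Number the sites $1,\dots,n$, and let $\E_a$ denote conditional expectation given $Y_1,\dots,Y_a$. Consider the bounded martingale $G_a=\E_aF-\E F$, with $G_0=0$ and increments $D_a=G_a-G_{a-1}$.

Let $F^{(a)}$ be $F$ with $Y_a$ replaced by $0$. The replacement matters only when $a\in\sigma$, so $|F-F^{(a)}|\le q_a\bar Y_a$. By independence $\E_aF^{(a)}=\E_{a-1}F^{(a)}$, and hence
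\[
|D_a|=\big|(\E_a-\E_{a-1})(F-F^{(a)})\big|\le U_a,\qquad\text{where } U_a=q_a(\bar Y_a+\E\bar Y_a).
\]
Note that $U_a$ is independent of $G_{a-1}$, that $\sum_a\E U_a^2\le4V$, and that $\sum_a\E U_a^6\le64W$.

Taylor's formula gives
\[
(x+y)^6-x^6-6x^5y\le15(|x|+|y|)^4y^2\le120\,(x^4y^2+y^6).
\]
Take $x=G_{a-1}$ and $y=D_a$. Since $\E[G_{a-1}^5D_a]=0$,
\[
\E G_a^6-\E G_{a-1}^6\le120\,\big(\E G_{a-1}^4\,\E U_a^2+\E U_a^6\big).
\]
Let $u=\E G_n^6=\E(F-\E F)^6$. By Jensen's inequality $\E G_{a-1}^4\le\E G_n^4\le u^{2/3}$, so summing over $a$ yields
\[
u\le480\,Vu^{2/3}+7680\,W.
\]
One of the two terms on the right is at least $u/2$. Thus $u\le(960V)^3$ or $u\le15360W$.
\end{proof}

\subsection{A Convergence Condition}

\quad Now let all of the objects above depend on $N$, and put $S_N=\sum_{a\in\sigma}Y_a$.

\begin{lemma}
Suppose that
\begin{enumerate}
\item[(i)] $S_N$ converges in distribution to $\nu$ under the joint law of the weights and $\sigma$, and
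\item[(ii)] $\sum_N(V_N^3+W_N)<\infty$.
\end{enumerate}
Then the quenched laws $\mu_N$ of $S_N$ converge weakly to $\nu$ almost surely. If moreover $\sup_N\E S_N^2<\infty$ under the joint law, then $S_N\xrightarrow{WIP}\nu$.
\end{lemma}

\begin{proof}
Let $f$ be bounded and Lipschitz, and let $F_N=\int f\,d\mu_N$. Lemma 2.1, applied to a multiple of $f$, shows that $\sum_N(F_N-\E F_N)^6$ has finite mean. So $F_N-\E F_N\to0$ almost surely, while $\E F_N\to\int f\,d\nu$ by (i). With probability one, then, $\int f\,d\mu_N\to\int f\,d\nu$ for all of the countably many functions $f$ that equal $1$ on $(-\infty,u]$, equal $0$ on $[v,\infty)$, and are linear on $[u,v]$, with $u<v$ rational. This implies weak convergence.

For the last assertion, let $b=\sup_N\E S_N^2$, so that also $\int x^2d\nu\le b$ by Fatou's lemma. Given a $1$-Lipschitz $f$, let $f_R(x)=f(\max(-R,\min(x,R)))$. Then $f_R$ is bounded and continuous, and $|f(x)-f_R(x)|\le x^2/R$. By bounded convergence, $\limsup_N\E|\int f\,d\mu_N-\int f\,d\nu|\le2b/R$, and $R>0$ is arbitrary.
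\end{proof}

\section{Proofs of Main Results}

\quad To use Lemma 2.2 in the corner growth setting we need two sums of the probabilities $q_a$. The first bound below is due to \textbf{[7]}. From now on $N$ is large, and the positive constants $c$ and $C$ do not depend on $N$.

\begin{lemma}
For each of the three families, $\sum_aq_a^2=O(\sqrt N)$ and $\sum_aq_a^6=O(1)$.
\end{lemma}

\begin{proof}
Let $\ell_k=\{(i,j)\in\Sigma:i+j-1=k\}$ for $1\le k\le m$. We will find a set $J\subset\{1,\dots,m\}$ of bounded size such that
\begin{equation}\label{local}
q_a\le C\big(1+\operatorname{dist}(k,J)\big)^{-1/2}\qquad\text{for all $k$ and all }a\in\ell_k.
\end{equation}
This suffices. A path meets each $\ell_k$ exactly once, so $\sum_{a\in\ell_k}q_a=1$, and \eqref{local} gives
\[
\sum_aq_a^2\le C\sum_{t=1}^mt^{-1/2}=O(\sqrt N),\qquad\sum_aq_a^6\le C\sum_{t=1}^mt^{-5/2}=O(1).
\]

\emph{Families 1 and 2.} Consider a uniform path across a rectangle, with $s$ steps of which $r$ go right, where $\theta=r/s\in[\delta,1-\delta]$ for a fixed $\delta>0$. Let $b_t(i)=\binom ti\theta^i(1-\theta)^{t-i}$. By Stirling's formula, $\max_ib_t(i)$ lies between two positive multiples of $(t+1)^{-1/2}$, with constants depending only on $\delta$. Also, $b_s$ attains its maximum at $r$. So the probability that exactly $i$ of the first $t$ steps go right is
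\begin{equation}\label{bridge}
\frac{\binom ti\binom{s-t}{r-i}}{\binom sr}=\frac{b_t(i)\,b_{s-t}(r-i)}{b_s(r)}
\le C\sqrt{\frac{s+1}{(t+1)(s-t+1)}}\le\frac{C\sqrt2}{\sqrt{1+\min(t,s-t)}}.
\end{equation}
In the first two families, $\sigma$ is a concatenation of a fixed number of uniform paths across rectangles whose sides are all of order $N$. Thus \eqref{bridge} gives \eqref{local}, with $J$ indexing the antidiagonals of the two endpoints and of the prescribed sites.

\emph{Family 3.} Let $h=A+B-1$ and $J=\{1,h,m\}$, and let $z$ be the site where $\sigma$ meets $\ell_h$. A site $(i,j)\in\ell_h\setminus Q$ has $i<A$ and $j>B$, or the reverse, and so every up-right path through it misses $Q$. Hence, given $z$, the path is uniform among \emph{all} paths through $z$. For the same reason, $\Prob_\sigma(z=(i,j))$ is proportional to $\binom{i+j-2}{i-1}\binom{2N-i-j}{N-i}$ on $\ell_h\setminus Q$. For $(i,j)\in\ell_h$ with $i\le A-2$ it follows that
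\[
\frac{\Prob_\sigma(z=(i,j))}{\Prob_\sigma(z=(i+1,j-1))}=\frac{i}{j-1}\cdot\frac{N-j+1}{N-i}\le\frac AB,
\]
and so $\Prob_\sigma(z=(i,j))\le(A/B)^{A-1-i}$. Now $A/B\to\frac{1-\beta}{1+\beta}<1$, and the family is symmetric in the two coordinates. So outside an event of probability $O(e^{-cN})$, both coordinates of $z$ exceed $A/2$. As they add up to $N+O(1)$, the rectangles before and after $z$ then have all sides of order $N$, and \eqref{bridge} applies to each. Averaging over $z$ gives \eqref{local} up to an error $O(e^{-cN})$, which is absorbed by increasing $C$.
\end{proof}

\begin{proof}[Proof of Theorem 1.2]
We apply Lemma 2.2 with $Y_a=X_a/\sqrt m$, so that $\E S_N^2=1$.

Along any deterministic sequence of paths, $S_N$ converges in distribution to $\nu=\mathcal N(0,1)$. In case (a) this is Lyapunov's theorem, because $\sum_{a\in\sigma}\E|Y_a|^p\le Km^{1-p/2}\to0$. In case (b) it is the i.i.d.\ central limit theorem. Given a bounded continuous $f$, choose for each $N$ a path maximizing $|\E_Xf(S_N)-\int f\,d\nu|$. This shows that the convergence is uniform over paths, and (i) follows by averaging.

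For (ii), Lemma 3.1 and $m\ge N$ give
\[
V_N^3\le\Big(\frac1m\sum_aq_a^2\Big)^3=O(N^{-3/2}),\qquad W_N\le C\max_a\E\min\big(1,X_a^6/N^3\big).
\]
In case (a) we may assume $p\le6$. Then $\min(1,y^6)\le|y|^p$, so $W_N=O(N^{-p/2})$, which is summable. In case (b), $W_N$ is summable because
\[
\sum_{N\ge1}\min(1,x^6/N^3)\le\int_0^\infty\min(1,x^6/t^3)\,dt=\tfrac32x^2.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. The dependent weights are reduced to independent ones by a classical rescaling; see, for example, \textbf{[6]}.

\begin{lemma}
Let $X$ be uniform on $\sqrt nS^{n-1}$, $\Delta_{n,=}$, or $\Delta_{n,\le}$. Let $T>0$ be independent of $X$ with $nT^2\sim\chi_n^2$, $nT\sim\Gamma_{n,1}$, or $nT\sim\Gamma_{n+1,1}$, respectively. Then $Z=TX$ has i.i.d.\ coordinates, which are standard Gaussian in the first case and standard exponential in the other two. Moreover, $\E(T-1)^4=O(n^{-2})$.
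\end{lemma}

\begin{proof}
The density of a standard Gaussian vector depends only on its Euclidean norm, so its direction is uniform and independent of that norm. Likewise, a vector of i.i.d.\ standard exponentials divided by its sum is uniform on the simplex and independent of the sum. This settles the first two cases. For the third, use $n+1$ exponentials and delete the last coordinate, which maps the simplex affinely and bijectively onto the solid simplex.

In the first case $nT^2$, and in the others $nT$, is distributed as a sum of $n$ or $n+1$ i.i.d.\ variables with mean $1$ and finite fourth moment. Such a sum has fourth central moment $O(n^2)$. Together with $|T-1|\le|T^2-1|$, this gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem 1.3]
Enlarge the probability space to carry $T$ and $Z$ from Lemma 3.2 for every $N$. The fourth moment of $\sqrt m(T-1)$ is $O(m^2/n^2)=O(N^{-2})$, so $\sqrt m(T-1)\to0$ almost surely. Let $\kappa=\E Z_a\in\{0,1\}$, so that $\E X_a=\kappa/\E T=\kappa+O(1/n)$. Then
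\[
\frac1{\sqrt m}\sum_{a\in\sigma}(X_a-\E X_a)=\frac1T\cdot\frac1{\sqrt m}\sum_{a\in\sigma}(Z_a-\kappa)+\sqrt m\Big(\frac\kappa T-\frac{\kappa}{\E T}\Big).
\]
The factor $1/T$ and the last term do not depend on $\sigma$, and they tend almost surely to $1$ and $0$. Now apply Theorem 1.2 to the weights $Z_a-\kappa$.
\end{proof}

In the remaining two settings the probabilities $q_a$ are constant.

\begin{proof}[Proof of Theorem 1.4]
Take $\sigma=\{(i,\pi(i)):1\le i\le N\}$ and $Y_a=X_a/\sqrt N$. Each of the $N^2$ sites has $q_a=1/N$, so $V_N\le N^{-1}$ and $W_N\le N^{-4}$. Condition (i) follows from Lyapunov's theorem as in the proof of Theorem 1.2, and $\E S_N^2=1$. Lemma 2.2 gives both conclusions.
\end{proof}

\begin{proof}[Proof of Theorem 1.5]
In case 1, take $Y_a=X_a$. Under the joint law, $S_N$ has distribution $\mu^{*m}$ for every $N\ge m$. Since $q_a=m/N$ and $\bar Y_a\le1$, we have $V_N\le m^2/N$ and $W_N\le m^6/N^5$, so Lemma 2.2 applies. In cases 2 and 3, use Lemma 3.2 with $n=N$. Then $\sum_N\E(T-1)^4<\infty$, so $T\to1$ almost surely. Since $S_N=T^{-1}\sum_{a\in\sigma}Z_a$, the result follows from case 1 applied to $Z$.
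\end{proof}

\begin{thebibliography}{11}

\bibitem{BZ} Berger, N. and Zeitouni, O. (2008). A Quenched Invariance Principle for Certain Ballistic Random Walks in i.i.d.\ Environments. \textit{In and Out of Equilibrium 2}, Progress in Probability 60, 137--160. Birkh\"auser.

\bibitem{BS} Bolthausen, E. and Sznitman, A.-S. (2002). On the Static and Dynamic Points of View for Certain Random Walks in Random Environment. \textit{Methods and Applications of Analysis} \textbf{9}(3), 345--375.

\bibitem{Bu} Burkholder, D.L. (1973). Distribution Function Inequalities for Martingales. \textit{The Annals of Probability} \textbf{1}(1), 19--42.

\bibitem{CF} Chen, L.H.Y. and Fang, X. (2015). On the Error Bound in a Combinatorial Central Limit Theorem. \textit{Bernoulli} \textbf{21}(1), 335--359.

\bibitem{DFJ} Dharmadhikari, S.W., Fabian, V., and Jogdeo, K. (1968). Bounds on the Moments of Martingales. \textit{The Annals of Mathematical Statistics} \textbf{39}(5), 1719--1723.

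\bibitem{DF} Diaconis, P. and Freedman, D. (1987). A Dozen de Finetti-style Results in Search of a Theory. \textit{Annales de l'IHP Probabilit\'es et Statistiques} \textbf{23}(S2), 397--423.

\bibitem{GMP} Gromoll, H.C., Meckes, M.W., and Petrov, L. (2018). Quenched Central Limit Theorem in a Corner Growth Setting. \textit{Electronic Communications in Probability} \textbf{23}(101), 1--12.

\bibitem{Gr} Grzybowski, D. (2020). Limit Theorems for Random Sums of Random Summands. arXiv:2010.00483.

\bibitem{HC} Ho, S.T. and Chen, L.H.Y. (1978). An $L_p$ Bound for the Remainder in a Combinatorial Central Limit Theorem. \textit{The Annals of Probability} \textbf{6}, 231--249.

\bibitem{Ho} Hoeffding, W. (1951). A Combinatorial Central Limit Theorem. \textit{The Annals of Mathematical Statistics} \textbf{22}(4), 558--566.

\bibitem{RS} Rassoul-Agha, F. and Sepp\"al\"ainen, T. (2009). Almost Sure Functional Central Limit Theorem for Ballistic Random Walk in Random Environment. \textit{Annales de l'IHP Probabilit\'es et Statistiques} \textbf{45}(2), 373--420.

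\end{thebibliography}

\end{document}
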